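\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{\bf The minimax exponent of MISE bandwidth selection in Gaussian-kernel regression under smooth light-tailed designs, with applications to bagged cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slow relative rate $n^{-1/10}$ of the cross-validation bandwidth is usually blamed on the method, and bagging has been proposed to improve it. This paper shows that, in a standard regression setting, no method can improve the exponent. We consider the Nadaraya--Watson estimator with Gaussian kernel and its mean integrated squared error (MISE) over the whole design distribution, without trimming. The design density has bounded derivatives and finite moments of all orders on the real line, as the normal density does. The regression function is bounded, smooth and not constant on the design. The errors are normal, with a Lipschitz variance function bounded away from zero and infinity. For every $\gamma>0$, leave-one-out cross-validation estimates the MISE bandwidth with relative error $O_p(n^{-1/10+\gamma})$. No selector achieves $n^{-1/10-\gamma}$ uniformly near any such model, even if the only unknown is the variance function, or the design density, and however many derivatives are controlled. The proofs rest on a local Poisson approximation of the MISE, which turns out to be convex in the squared bandwidth. Bagging can be much worse than ordinary cross-validation. For a normal design, constant variance and any number of subsamples of size $r\to\infty$, $r\le n/2$, the ratio of the bagged bandwidth to the MISE bandwidth is $(\log r/\log n)^{1/10+o_p(1)}$.
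\end{abstract}

\noindent{\it Keywords:} bagging, cross-validation, minimax lower bound, Nadaraya--Watson, random design

\section{Introduction}\label{sec:intro}

The accuracy of a kernel regression estimator depends mainly on its bandwidth, and data-driven selectors are commonly ranked by how fast they approach the minimizer of the mean integrated squared error (MISE). Cross-validation does poorly in this ranking, with a relative error of order $n^{-1/10}$ \citep{HHM88}. In density estimation, \citet{HM87,HM91} showed that this order is unavoidable when the target is the random minimizer of the integrated squared error. For the MISE bandwidth and a sufficiently smooth density, however, the best rate is $n^{-1/2}$. Root-$n$ selectors also exist for regression with a regular fixed design \citep{HHM92}, even under heteroscedasticity \citep{Neumann}. It is therefore natural to expect that cross-validation can be improved by a power of $n$ whenever the model is smooth.

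One way of seeking such an improvement is to average and rescale cross-validation bandwidths computed from subsamples. For density estimation, this idea has been studied by \citet{HR}, \citet{BH} and \citet{BCFH}. The first treatment of the Nadaraya--Watson estimator along these lines that we rely on is that of \citet{BCF}, hereafter BCF. They work with a random design, a heteroscedastic error and the MISE over the whole design distribution, which is the excess prediction risk. Their assumptions on the model ask only for differentiability. They state that $\sqrt n$ subsamples of size $\sqrt n$ reduce the absolute error of the bandwidth from $n^{-3/10}$ to $n^{-1/2}$.

The present paper determines how large an improvement is possible in that setting when the kernel is Gaussian and the design density is smooth on the real line and has light tails. Up to factors $n^{o(1)}$, the answer is that there is none. Under normal errors and mild conditions on the regression and variance functions, the minimax relative error is $n^{-1/10+o(1)}$, and ordinary cross-validation attains it. Thus the exponent in the classical bound for smooth models changes from $1/2$ to $1/10$, for a deterministic target and for each fixed design of this kind.

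The reason can be described informally. The integrated variance of the estimator gives equal weight to equal lengths of the covariate axis, until the design becomes so thin that a kernel window holds about one observation. For a smooth light-tailed design, this happens on a region of length $n^{o(1)}$ that holds only $n^{1/5+o(1)}$ observations. The region has a substantial influence on the optimal bandwidth, but it can be learned only to relative accuracy $n^{-1/10+o(1)}$. Thin designs are known to slow down pointwise curve estimation \citep{HMNT,Gaiffas} and the estimation of inverse-weighted functionals \citep{KT}. Here the usual expansion of the MISE fails on the relevant region, so the main task is to replace it. All our results concern the actual estimator, with its random denominator.

Section \ref{sec:model} introduces the model and the new approximation of the MISE. Section \ref{sec:cv} gives the upper bound for cross-validation, and Section \ref{sec:lower} the lower bound for arbitrary selectors. Section \ref{sec:bag} finds the leading error of the bagged bandwidth, and Section \ref{sec:disc} discusses the scope of the results. The proofs are collected in the supplementary material at the end.

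\section{Regression model and MISE bandwidth}\label{sec:model}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
\[
Y=m(X)+\varepsilon,\qquad \E(\varepsilon\mid X)=0,\qquad \E(\varepsilon^2\mid X=x)=v(x),
\]
where $X$ has density $f$. The Nadaraya--Watson estimator is
\[
\hat m_h(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad
W_i(x)=\frac{K\{(X_i-x)/h\}}{\sum_{j=1}^nK\{(X_j-x)/h\}}.
\]
As in BCF, the target $h_{n0}$ is the minimizer over $h>0$ of
\[
M_n(h)=\E\int\{\hat m_h(x)-m(x)\}^2f(x)\,dx .
\]
Put $R(K)=\int K^2$ and
\[
b=\frac{m''}{2}+\frac{m'f'}{f},\qquad B_1=\int b^2f,\qquad \rho_n(h)=h^4+\frac1{nh},
\]
with $b=0$ where $f=0$.

The classical approximation of the variance of $\hat m_h(x)$ is $v(x)R(K)/k$, where $k=nhf(x)$. It requires $k$ to be large. To cover all values of $k$, let $\{U_i\}$ be a Poisson process on $\R$ with constant intensity $k$, and define
\[
\Psi(k)=\E\frac{\sum_iK(U_i)^2}{\{\sum_iK(U_i)\}^2},\qquad \Theta(k)=-k^2\Psi'(k),
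\]
with $\Psi(0)=1$ and $\Theta(0)=0$. Our approximation of the MISE is
\begin{equation}\label{eq:Mbar}
\bar M_n(h)=B_1h^4+\int v(x)f(x)\Psi\{nhf(x)\}\,dx .
\end{equation}
Its stationary points are the solutions of
\begin{equation}\label{eq:root}
4B_1nh^5=\Lambda(nh),\qquad\text{where}\quad \Lambda(k)=\int v(x)\Theta\{kf(x)\}\,dx .
\end{equation}

\subsection{Asymptotic results}

We work under four assumptions.
\begin{itemize}
\item[A1.] $K$ is the standard normal density.
\item[A2.] $f$ is infinitely differentiable on $\R$, $f$ and each of its derivatives are bounded, and $X$ has finite moments of all orders.
\item[A3.] $m$ is bounded and has three bounded derivatives, and $\sup|m'f|>0$.
\item[A4.] $v$ is Lipschitz, $\inf v>0$, and $\E(\varepsilon^4\mid X=x)$ is bounded.
\end{itemize}
Assumption A2 holds for normal and logistic densities, for finite normal mixtures, and for every $C^\infty$ density with bounded support, such as
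\begin{equation}\label{eq:bump}
f_0(x)\propto\exp\{-1/(1-x^2)\}\,1\{|x|<1\}.
\end{equation}

A set of models is called a \emph{regular class} if A2--A4 hold on it with common bounds, including common positive lower bounds for $\sup|m'f|$ and $\inf v$. All estimates are for large $n$ and are uniform over a regular class. The positive constants $c$ and $C$ depend only on the class and may change from line to line. We write $a_n\preceq a_n'$ if, for every $\gamma>0$, there is a constant $C_\gamma$ such that $a_n\le C_\gamma n^\gamma a_n'$, uniformly in $h$ over the stated range.

Lemma \ref{lem:order} gives the order of the MISE.

\begin{lemma}\label{lem:order}
Under {\rm A1--A4}, $M_n(h)\ge c\min\{1,\rho_n(h)\}$ for all $h>0$, and $M_n(h)\preceq\rho_n(h)$ for $1/n\le h\le1$. Moreover, $c\le B_1\le C$.
\end{lemma}

Lemma \ref{lem:psi} shows that $\Psi$ is a convex function of $k^2$. Hence \eqref{eq:Mbar} is strongly convex in $h^2$, whatever the shape of the design.

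\begin{lemma}\label{lem:psi}
Under {\rm A1}, there is a smooth function $\nu\ge0$ on $[0,\infty)$, with $\int\nu\le1$ and $\nu(0)=R(K)/2$, such that
\begin{equation}\label{eq:mixture}
\Psi(k)=\int_0^\infty(1+kz)e^{-kz}\nu(z)\,dz,\qquad k>0.
\end{equation}
The function $\Theta(k)/k^3$ is positive and decreasing, and $\Theta(k)+|k\Theta'(k)|\le Ck$. As $k\to\infty$,
\[
k\Psi(k)=R(K)+O(k^{-1}),\qquad \Theta(k)=R(K)+O(k^{-1}),\qquad k\Theta'(k)=O(k^{-1}).
\]
\end{lemma}

Theorem \ref{th:approx} transfers this convexity to the exact MISE. Its small exponents have not been optimized, since any power of $n$ will be enough.

\begin{theorem}\label{th:approx}
Under {\rm A1--A4},
\begin{equation}\label{eq:approx}
|M_n(h)-\bar M_n(h)|\preceq n^{-1/125}\rho_n(h),\qquad n^{-1/4}\le h\le n^{-1/6}.
\end{equation}
For large $n$, the minimizer $h_{n0}$ exists and is unique, equation \eqref{eq:root} has a unique positive solution $\bar h_n$, and
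\begin{equation}\label{eq:close}
cn^{-1/5}\le\bar h_n\preceq n^{-1/5},\qquad |h_{n0}/\bar h_n-1|\le Cn^{-1/150}.
\end{equation}
On the interval $\mathcal J_n=[n^{-1/5-1/1000},n^{-1/5+1/1000}]$,
\begin{equation}\label{eq:curv}
|M_n'(h)|\ge2B_1h^2|h-h_{n0}|.
\end{equation}
\end{theorem}

\section{Cross-validation bandwidth}\label{sec:cv}

Write $\hat m_h^{(-i)}$ for the estimator computed without the $i$th observation, and let $\hat h_{CV,n}$ be any measurable minimizer of
\[
CV_n(h)=\frac1n\sum_{i=1}^n\{\hat m_h^{(-i)}(X_i)-Y_i\}^2
\]
over $1/n\le h\le1$. A bounded search interval ensures that the selector has finite moments. No observation is trimmed from the criterion.

\subsection{Asymptotic results}

Lemma \ref{lem:cv} bounds the fluctuation of the criterion. Its proof uses no property of the design density, so observations in the tails need no separate treatment.

\begin{lemma}\label{lem:cv}
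Under {\rm A1--A4}, the function $G_n(h)=CV_n(h)-n^{-1}\sum_i\varepsilon_i^2-M_n(h)$ satisfies
\[
\E\,G_n(h)^2\le\frac{C\log n}{n}\Big\{M_n(h)+\frac1n\Big\},\qquad h>0 .
\]
\end{lemma}

Together with the curvature bound \eqref{eq:curv}, this gives the rate of cross-validation.

\begin{theorem}\label{th:cv}
Under {\rm A1}, for every regular class $\mathcal P$ and every $\gamma>0$,
\[
\sup_{P\in\mathcal P}\E_P\Big(\frac{\hat h_{CV,n}}{h_{n0}}-1\Big)^2=O(n^{-1/5+\gamma}).
\]
\end{theorem}

\section{Lower bound for arbitrary bandwidth selectors}\label{sec:lower}

A \emph{selector} is any sequence $\hat h_n$ of measurable functions of the sample and of independent randomization. This includes plug-in rules, bootstrap rules and every form of bagging, with tuning parameters that may depend on the data. In this section $(f,m,v)$ denotes the model in which $\varepsilon$ given $X=x$ is $N(0,v(x))$. We write $\|g\|_{C^t}=\max_{0\le j\le t}\sup|g^{(j)}|$.

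\subsection{Asymptotic results}

Theorem \ref{th:lower} shows that the exponent in Theorem \ref{th:cv} cannot be improved near any of these models.

\begin{theorem}\label{th:lower}
Let {\rm A1--A4} hold for the normal-error model $(f,m,v)$. Fix $\gamma>0$ and an integer $t\ge1$. There are normal-error models $P_{n,0}$ and $P_{n,1}$, all in one regular class, such that every selector satisfies
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\max_{i=0,1}P_{n,i}\Big(\Big|\frac{\hat h_n}{h_{n0}(P_{n,i})}-1\Big|>n^{-1/10}n^{-\gamma}\Big)\ge\frac12 .
\end{equation}
They can be chosen in either of the following forms:
\begin{itemize}
\item[\rm(a)] $P_{n,i}=(f,m,v_{n,i})$, where $v_{n,i}-v$ is $C^\infty$ with bounded support and $\|v_{n,i}-v\|_{C^t}\to0$;
\item[\rm(b)] $P_{n,i}=(f_{n,i},m,v)$, where $\|f_{n,i}-f\|_{C^t}\to0$.
\end{itemize}
In case {\rm(b)}, if $f$ has bounded support, the factor $n^{-\gamma}$ in \eqref{eq:lower} can be replaced by any given positive sequence tending to zero.
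\end{theorem}

By part (a), the bound holds even if the design density and the regression function are known. By part (b), it also holds for homoscedastic errors with known variance. Combining part (a) with Theorem \ref{th:cv} identifies the minimax exponent.

\begin{corollary}\label{cor:minimax}
Assume {\rm A1}. Let $\mathcal P$ be a regular class that contains, for some $(f,m,v)$, $t\ge1$ and $d>0$, all the normal-error models $(f,m,\tilde v)$ with $\|\tilde v-v\|_{C^t}\le d$. Then
\[
\inf_{\hat h_n}\sup_{P\in\mathcal P}\E_P\Big(\frac{\hat h_n}{h_{n0}}-1\Big)^2=n^{-1/5+o(1)},
\]
and $\hat h_{CV,n}$ attains this exponent.
\end{corollary}

The obstruction also appears at models that do not change with $n$. Let $\mathcal V$ be the set of bounded $C^\infty$ functions $v$ with bounded derivatives and $\inf v>0$, with the topology generated by the norms $\|\cdot\|_{C^t}$.

\begin{corollary}\label{cor:generic}
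Fix $f$ and $m$ satisfying {\rm A1--A3}, and fix a selector. There is a dense $G_\delta$ set of functions $v\in\mathcal V$ for which, under the normal-error model $(f,m,v)$ and for every $\gamma>0$,
\[
\limsup_{n\to\infty}P\big(|\hat h_n/h_{n0}-1|>n^{-1/10-\gamma}\big)\ge1/3 .
\]
For these $v$, there is no $\gamma>0$ such that $\hat h_n-h_{n0}=O_p(n^{-3/10-\gamma})$.
\end{corollary}

To compare with BCF, take $f=f_0$ from \eqref{eq:bump} and $m(x)=\sin x$. The models of Corollary \ref{cor:generic} then satisfy their listed assumptions, and the first-order constants $B_1$ and $R(K)\int_{-1}^1v$ are finite. Their results concern a modified criterion built from the data and the true $f$ and $m$. It does not involve $v$, so the corollary covers the resulting bagged bandwidth. Thus the absolute rate $n^{-1/2}$ deduced from their Corollary 4.1 does not hold under the assumptions stated there. Their second-order expansion contains the integral $\int vf''/f$, which diverges for $f_0$, as it does for the Beta$(3,3)$ design of their simulations.

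\section{Bagged cross-validation bandwidth}\label{sec:bag}

Independently of the data, choose $N$ subsets of $\{1,\dots,n\}$, each with $r$ elements. Let $\hat h_{CV,r}^{(j)}$ be the bandwidth of Section \ref{sec:cv} computed from the $j$th subsample. The bagged bandwidth is
\[
\hat h(r,N)=\Big(\frac rn\Big)^{1/5}\frac1N\sum_{j=1}^N\hat h_{CV,r}^{(j)} .
\]
The rescaling presumes that $n^{1/5}h_{n0}$ is nearly constant in $n$. By \eqref{eq:root}, this quantity drifts as larger samples reach further into the tails. The drift is governed by the function
\[
L(s)=\text{Lebesgue measure of }\{x:f(x)\ge e^{-s}\}.
\]

\subsection{Asymptotic results}

One further assumption gives an explicit formula.
\begin{itemize}
\item[A5.] $v$ is constant. For large $s$, $L$ is continuously differentiable, and $L'(s)\sim c_0s^{-\alpha}$ as $s\to\infty$, for some $c_0>0$ and $\alpha\in\R$.
\end{itemize}

\begin{theorem}\label{th:bag}
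Fix a model satisfying {\rm A1--A5}. If $r\to\infty$ and $r\le n/2$, then, for any sequence $N\ge1$,
\[
\log\frac{\hat h(r,N)}{h_{n0}}=-\Big\{\frac15+o_p(1)\Big\}\Delta_{r,n},\qquad
\Delta_{r,n}=\log\frac{L(\frac45\log n)}{L(\frac45\log r)}\ge(\log n)^{-C}.
\]
\end{theorem}

\begin{corollary}\label{cor:bag}
Assume {\rm A1}, {\rm A3} and {\rm A4} with constant $v$, and let $r\to\infty$ with $r\le n/2$. If $f$ is the standard normal density, then
\[
\frac{\hat h(r,N)}{h_{n0}}=\Big(\frac{\log r}{\log n}\Big)^{1/10+o_p(1)}.
\]
If $f=f_0$, then
\[
\frac{\hat h(r,N)}{h_{n0}}-1=-\Big\{\frac18+o_p(1)\Big\}\Big(\frac1{\log r}-\frac1{\log n}\Big).
\]
\end{corollary}

For these designs, bagging turns a polynomial rate into one that is at best logarithmic. With $r\sim\sqrt n$ and a normal design, the ratio $\hat h(r,N)/h_{n0}$ tends to $2^{-1/10}$, so the selector is not ratio consistent.

\section{Discussion}\label{sec:disc}

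Under A1--A4 and normal errors, the exponent $1/10$ belongs to the problem of estimating the untrimmed MISE bandwidth. Ordinary cross-validation attains it, and neither additional smoothness nor a different selector improves it. The upper and lower bounds agree only up to factors $n^{o(1)}$. We have not determined the logarithmic factors or the constants, so improvements at that level remain possible.

The results do not apply to a criterion trimmed to a region where $f$ is bounded below. Nor do they cover densities that are not smooth at an endpoint, such as Beta$(3,3)$. They are asymptotic, and we have run no simulations. Since $2^{-1/10}\approx0.93$, the drift in Corollary \ref{cor:bag} may well be outweighed at moderate sample sizes by the variance reductions that BCF report.

The convexity in Lemma \ref{lem:psi} comes from the log-concavity of the kernel. It would be interesting to know whether the minimax exponent is the same for other kernels and for regularized local linear estimators.

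\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material}

\section{Auxiliary results}

Assumptions A1--A4 are in force. Write $D=h\,d/dh$ and
\[
\beta(x)=\sum_iW_i(x)\{m(X_i)-m(x)\},\qquad a(x)=\beta(x)^2+\sum_iW_i(x)^2v(X_i).
\]
Then $a(x)\le C$ and $M_n(h)=\int\E a(x)f(x)\,dx$.

Three elementary facts will be used. First, since $f$ is bounded and Lipschitz, $f(x)^2\le CP(|X-x|\le1)$. The moment bounds then give, for all $p,\gamma>0$,
\begin{equation}\label{eq:tails}
f(x)\le C_p(1+|x|)^{-p},\qquad \int f^\gamma\le C_\gamma .
\end{equation}
Second, every nonnegative $C^2$ function $g$ on $\R$ satisfies the inequality of \citet{Glaeser},
\begin{equation}\label{eq:glaeser}
(g')^2\le2g\sup|g''|,
\end{equation}
because $g(x)+ug'(x)+\frac12u^2\sup|g''|\ge0$ for all $u$. In particular, $b^2f\le C\{f+(f')^2/f\}\le C$. Third, there is an interval $J$ of length at least $c$ on which $f\ge c$ and $|m'|\ge c$.

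The first lemma lets us differentiate error bounds at a cost of $n^{o(1)}$. Part (ii) is a standard Landau--Kolmogorov inequality.

\begin{lemma}\label{lem:interp}
\begin{itemize}
\item[\rm(i)] For every $j$, $\sum_i|D^jW_i(x)|\le C_j(\log n)^j$, for all $x$, $h$ and design points.
\item[\rm(ii)] If $G$ is smooth on an interval $I$, $0<\tau\le|I|$ and $0\le i<j$, then
\[
\sup_I|G^{(i)}|\le C_j\Big(\tau^{-i-1/2}\|G\|_{L^2(I)}+\tau^{j-i}\sup_I|G^{(j)}|\Big).
\]
\item[\rm(iii)] Let $G$ be a smooth, possibly random, function of $h\in[h_0,2h_0]$. Suppose that $\sup_h\E G(h)^2\preceq\zeta^2$, where $\zeta\ge1/n$, and that $\E\sup_h|D^jG|^2\le C_jn^2$ for every $j\ge1$. Then $\E\sup_h(|G|+|DG|+|D^2G|)^2\preceq\zeta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $e_i=\{(X_i-x)^2-\min_l(X_l-x)^2\}/h^2$. Then $De_i=-2e_i$ and $DW_i=W_i(e_i-\sum_lW_le_l)$. By induction, $D^jW_i/W_i$ is a fixed polynomial in $e_i$ and the moments $\sum_lW_le_l^q$. Its degree is at most $j$ if the $q$th moment is given degree $q$. Since $W_l\le\exp(-e_l/2)$, splitting at $e_l=4\log n$ gives $\sum_lW_le_l^q\le C_q(\log n)^q$.

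(ii) Given $u\in I$, take a subinterval $I'$ of length $\tau$ containing $u$, and let $\pi$ be the Taylor polynomial of degree $j-1$ at $u$. Equivalence of norms on polynomials gives $|\pi^{(i)}(u)|\le C_j\tau^{-i-1/2}\|\pi\|_{L^2(I')}$. Now use $|G-\pi|\le\tau^j\sup|G^{(j)}|$ on $I'$.

(iii) Apply (ii) in the variable $\log h$, with $\tau=n^{-\gamma}$ and $j\ge2+2/\gamma$. Square, take expectations, and note that $\gamma>0$ is arbitrary.
\end{proof}

The next lemma treats points with many observations nearby. Let $f_h$ be the convolution of $f$ with $h^{-1}K(\cdot/h)$. For fixed $x$, put
\[
K_i=K\{(X_i-x)/h\},\qquad S=\sum_iK_i,\qquad T=\sum_iK_i\{m(X_i)-m(x)\},
\]
so that $\beta(x)=T/S$. Let $k_h=\E S=nhf_h(x)$ and $b_h=\E T/k_h$.

\begin{lemma}\label{lem:dense}
If $k_h\ge(\log n)^3$, then
\begin{align*}
\E\{\beta(x)-b_h\}^2&\le C(h^2+b_h^2)k_h^{-1}(\log n)^2+Cn^{-2},\\
\E\sum_iW_i(x)^2v(X_i)&=\{1+O(k_h^{-1/2}\log n)\}\,k_h^{-2}\,n\E\{K_1^2v(X_1)\}+O(n^{-2}).
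\end{align*}
\end{lemma}

\begin{proof}
The summands of $S$ and of $T/h$ are bounded, and their squares are at most $CK_i$. By Bernstein's inequality,
\[
|S-k_h|\le k_h^{1/2}\log n\quad\text{and}\quad|T-k_hb_h|\le hk_h^{1/2}\log n
\]
outside an event of probability at most $4\exp\{-c(\log n)^2\}$. That event contributes $O(n^{-2})$ to each expectation. On its complement, use $\beta-b_h=\{(T-k_hb_h)-b_h(S-k_h)\}/S$ and $W_i^2=K_i^2/S^2$.
\end{proof}

Assumption A2 allows $f$ to oscillate and to have infinitely many zeros. The last auxiliary lemma shows that $f$ nevertheless varies slowly, relative to its own size, outside a small set. Reducing such a question to Taylor polynomials is a device familiar from \citet{Yomdin}.

\begin{lemma}\label{lem:slow}
Let $\delta=n^{-1/100}$. There is a set $\mathcal R_n\subset\{f\ge1/n\}$ such that $\{f\ge1/n\}\setminus\mathcal R_n$ has measure at most $Cn^{-1/125}$ and
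\begin{equation}\label{eq:slow}
|f^{(j)}(y)|\le C\delta^{-j}f(x)\qquad\text{for }x\in\mathcal R_n,\ |y-x|\le\delta,\ 0\le j\le3 .
\end{equation}
Moreover, for $0<u\le1$,
\begin{equation}\label{eq:fisher}
\int_{0<f<u}\{f+(f')^2/f\}\le Cu^{1/125}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:tails}, $\{f\ge1/n\}$ lies in an interval of length $Cn^{1/1000}$. Cover this set by at most $Cn^{1/500}$ intervals $I$ of length $n^{-1/1000}$, each of which meets it. Let $\pi$ be the Taylor polynomial of $f$ of degree $2003$ at the center of $I$. On the $\delta$-neighborhood of $I$, we have $|f^{(j)}-\pi^{(j)}|\le Cn^{-2}$ for $j\le3$. In particular, $\pi\not\equiv0$.

Remove from $I$ the points within distance $\delta$ of a complex zero $z_l$ of $\pi$. The total measure removed is at most $Cn^{1/500}\delta=Cn^{-1/125}$. Let $\mathcal R_n$ consist of the remaining points at which $f\ge1/n$. At such a point $x$, the polynomial
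\[
w\mapsto\frac{\pi(x+\delta w)}{\pi(x)}=\prod_l\Big(1+\frac{\delta w}{x-z_l}\Big)
\]
has bounded coefficients, and $|\pi(x)|\le2f(x)$. This proves \eqref{eq:slow}.

Now consider the set $\{1/n\le f<2/n\}$. On its intersection with $\mathcal R_n$, the integrand of \eqref{eq:fisher} is at most $C\delta^{-2}/n$. On the rest, it is bounded by \eqref{eq:glaeser}. The integral over this set is therefore at most $Cn^{-1/125}$. Summing over the powers of two $n>1/u$ gives \eqref{eq:fisher}.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Lemma \ref{lem:order}]
We first show that
\begin{equation}\label{eq:pointwise}
f(x)\E a(x)\le C\rho_n(h)(\log n)^3,\qquad x\in\R,\quad 1/n\le h\le1 .
\end{equation}
Let $\pi$ be the cubic Taylor polynomial of $f$ at $x$. Equivalence of norms gives
\[
f(x)=\pi(x)\le\frac Ch\int_{x-h}^{x+h}|\pi|\le C\{f_h(x)+h^4\}.
\]
Since $a\le C$, this proves \eqref{eq:pointwise} when $f_h(x)\le\rho_n(h)(\log n)^3$.

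Otherwise $f(x)\le Cf_h(x)$, and Lemma \ref{lem:dense} gives $\E a(x)\le Cb_h^2+C(\log n)^2/k_h$. For the Gaussian kernel,
\[
\int uK(u)f(x+hu)\,du=hf_h'(x),\qquad \int u^2K(u)f(x+hu)\,du\le Cf_h(x)\log n .
\]
For the inequality, split at $u^2=8\log n$ and use $f_h(x)\ge1/n$. Taylor expansion of $m$ now gives $|b_h|\le Ch^2(|f_h'|/f_h+\log n)$. By \eqref{eq:glaeser} applied to $f_h$, we get $f_hb_h^2\le Ch^4(\log n)^2$. This proves \eqref{eq:pointwise}.

Combining \eqref{eq:pointwise} with $f\E a\le Cf$ gives, for $0<\gamma<1$,
\[
M_n(h)\le C\{\rho_n(h)(\log n)^3\}^{1-\gamma}\int f^\gamma .
\]
The upper bound follows from \eqref{eq:tails} and $\rho_n(h)\ge1/n$.

For the lower bound, let $x\in J$ and $1/n\le h\le1$. Then $\E\sum K_i^2\ge cnh$ and $\E S^3\le C(nh)^3$. By the Cauchy--Schwarz inequality and $\sum K_i^2\le S$,
\[
\E\sum_iW_i(x)^2\ge\frac{(\E\sum K_i^2)^2}{\E(S^2\sum K_i^2)}\ge\frac c{nh}.
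\]
Also $\sum W_i^2=H(2s)/H(s)^2$, where $s=h^{-2}$ and $H(s)=\sum_i\exp\{-s(X_i-x)^2/2\}$. As $\log H$ is convex, $\sum W_i^2$ is nonincreasing in $h$. Hence $M_n(h)\ge c\min\{1,(nh)^{-1}\}$ for all $h\le1$.

Next let $h\ge1/n$ and $h_1=\min(h,1)$. By symmetry,
\[
-\E\int\beta Smf=\frac n2\iint K\Big(\frac{y-x}h\Big)\{m(y)-m(x)\}^2f(x)f(y)\,dx\,dy\ge cnh_1^3,
\]
where we restricted the integral to $J\times J$. Since $\E S^2\le C(nh_1)^2$, the Cauchy--Schwarz inequality gives $\E\int\beta^2f\ge ch_1^4$. This completes the lower bound.

Finally, $B_1\le C$ by \eqref{eq:glaeser} and \eqref{eq:fisher}. Since $2bf^2=(m'f^2)'$, we have $-2\int bmf^2=\int(m'f)^2\ge c$. The Cauchy--Schwarz inequality gives $B_1\ge c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
Let $p(\lambda)=\int\{1-e^{-\lambda K(u)}\}\,du$. This is a smooth bijection of $[0,\infty)$ with $p'>0$, $p'(0)=1$ and $p''(0)=-R(K)$. We use the identity $s^{-2}=\int_0^\infty\lambda e^{-\lambda s}\,d\lambda$, together with the Mecke formula and the Laplace functional of the Poisson process \citep{LP}. They give
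\[
\Psi(k)=k\int_0^\infty\lambda\Big\{\int K^2e^{-\lambda K}\Big\}e^{-kp(\lambda)}\,d\lambda
=-k\int_0^\infty\lambda p''(\lambda)e^{-kp(\lambda)}\,d\lambda .
\]
Define $q(y)=\lambda p'(\lambda)$ at $y=p(\lambda)$. Then $q$ is smooth and nonnegative, $1-q'(y)=-\lambda p''(\lambda)/p'(\lambda)\ge0$, and $q(y)=y-R(K)y^2/2+O(y^3)$ as $y\to0$. Thus
\begin{equation}\label{eq:laplace}
\Psi(k)=k\int_0^\infty\{1-q'(y)\}e^{-ky}\,dy=k^2\int_0^\infty\{y-q(y)\}e^{-ky}\,dy .
\end{equation}

The function $F(s)=1-\exp(-e^s)$ is increasing and log-concave, being the distribution function of the log-concave density $\exp(s-e^s)$. Since $\log K$ is concave, $F\{s+\log K(u)\}$ is jointly log-concave in $(s,u)$. Integrating a log-concave function over one of its variables preserves log-concavity \citep{Prekopa}. Hence $s\mapsto p(e^s)$ is log-concave, which means that $q(y)/y$ is nonincreasing.

Put $\nu(y)=-\{q(y)/y\}'\ge0$. Then $\nu(0)=R(K)/2$, $\int\nu\le1$ and $y-q(y)=y\int_0^y\nu$. Substituting in \eqref{eq:laplace} and changing the order of integration gives \eqref{eq:mixture}. Differentiating it, we find
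\[
\Theta(k)=k\int_0^\infty(kz)^2e^{-kz}\nu(z)\,dz,\qquad
k\Theta'(k)=k\int_0^\infty\{3(kz)^2-(kz)^3\}e^{-kz}\nu(z)\,dz .
\]
The monotonicity of $\Theta(k)/k^3$ and the bound $Ck$ follow at once. For large $k$, use $\nu(z)=R(K)/2+O(z)$ on $[0,1]$. The range $z>1$ contributes an exponentially small amount.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}]
Let $\delta$ and $\mathcal R_n$ be as in Lemma \ref{lem:slow}. In the range of \eqref{eq:approx}, $h\le\delta^{16}$. Write $\rho=\rho_n(h)$, $k=nhf(x)$ and
\[
\bar a(x)=h^4b(x)^2+v(x)\Psi(k).
\]
We bound $\int|\E a-\bar a|f$.

The set $\{f<1/n\}$ has probability at most $n^{\gamma-1}\int f^\gamma$ for every $\gamma\in(0,1)$, and $1/n\le h\rho$. With \eqref{eq:fisher}, this shows that it contributes at most $Cn^{-1/125}\rho$. The set $\{f\ge1/n\}\setminus\mathcal R_n$ contributes at most $Cn^{-1/125}\rho(\log n)^3$, by \eqref{eq:pointwise} and the bound $f\bar a\le C\rho$. Since $\mathcal R_n$ has measure at most $Cn^{1/1000}$, it remains to prove
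\begin{equation}\label{eq:local}
f(x)|\E a(x)-\bar a(x)|\le C\delta\rho\log n,\qquad x\in\mathcal R_n .
\end{equation}
At these points $|b(x)|\le C/\delta$. We distinguish three cases.

\emph{Case 1: $k<\delta$.} Both $a$ and $\bar a$ are bounded, and $f(x)\le\delta\rho$.

\emph{Case 2: $\delta\le k\le\delta^{-2}$.} Consider the window $|y-x|\le w$, where $w=h\delta^{-2}$. By \eqref{eq:slow}, $f(y)=f(x)\{1+O(w/\delta)\}$ on it. We compare the sample with a Poisson process of constant intensity $nf(x)$, for which $\E\sum W_i(x)^2=\Psi(k)$.

Each of the two processes has a point within $w/2$ of $x$, except with probability at most $e^{-c/\delta}$. Such a point has kernel value at least $c\exp(-\delta^{-4}/8)$. The expected sum of kernel values outside the window is at most $Cn\exp(-\delta^{-4}/2)$. Hence deleting the points outside the window changes the weight vector by $O(n^{-2})$ in expected $\ell^1$ norm. In particular, $\E\beta(x)^2=O(w^2)$, and replacing $v(X_i)$ by $v(x)$ costs $O(w)$.

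Let $p_x\le C\delta^{-4}/n$ be the design probability of the window. The total variation distance between the binomial $(n,p_x)$ and Poisson $(np_x)$ laws is at most $np_x^2$. The distance between two Poisson processes is at most the $L^1$ distance between their intensities. So the restrictions of our two processes to the window are within total variation distance
\[
np_x^2+n\int_{|y-x|\le w}|f(y)-f(x)|\,dy\le C\delta^{-8}/n+Ckh\delta^{-5}\le C\delta^9 .
\]
It follows that $|\E a-\bar a|\le C\delta^9$. Since $f(x)\le\delta^{-2}\rho$, this gives \eqref{eq:local}.

\emph{Case 3: $k>\delta^{-2}$.} Apply Taylor's formula and \eqref{eq:slow} on $|y-x|\le\delta$. The Gaussian tail beyond this interval is smaller than any power of $1/n$, while $f(x)\ge1/n$. We obtain
\[
k_h=k\{1+O(h/\delta)\},\qquad n\E\{K_1^2v(X_1)\}=R(K)v(x)k\{1+O(h/\delta)\},
\]
and $b_h=h^2b(x)+O(h^3\delta^{-2})$. By Lemmas \ref{lem:dense} and \ref{lem:psi}, the variance parts of $f\E a$ and $f\bar a$ both equal $R(K)v(x)(nh)^{-1}\{1+O(\delta\log n)\}$. Lemma \ref{lem:dense} also gives
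\[
f\,\E(\beta-h^2b)^2\le Ch^6\delta^{-4}+\frac{Ch^2(\log n)^2}{nh}\le C\delta^2\rho .
\]
Since $fh^4b^2\le C\rho$, the Cauchy--Schwarz inequality gives $f|\E\beta^2-h^4b^2|\le C\delta\rho$. This proves \eqref{eq:local}, and hence \eqref{eq:approx}.

We turn to the minimizers. By Lemma \ref{lem:psi}, \eqref{eq:tails} and the existence of $J$,
\begin{equation}\label{eq:Lambda}
\Lambda(k)\ge c,\qquad \Lambda(k)+|k\Lambda'(k)|\le C\int\min(1,kf)\le C_\gamma k^\gamma\qquad(k\ge1).
\end{equation}
Moreover,
\[
h^{-2}D\bar M_n(h)=4B_1h^2-\frac{\Lambda(nh)}{nh^3},
\]
and $\Lambda(k)/k^3$ is positive and decreasing. Therefore \eqref{eq:root} has a unique positive solution, which satisfies $cn^{-1/5}\le\bar h_n\preceq n^{-1/5}$ by \eqref{eq:Lambda}. The same formula shows that
\begin{equation}\label{eq:barcurv}
D(h^{-2}D\bar M_n)\ge8B_1h^2 .
\end{equation}

By Lemma \ref{lem:interp}(i) and \eqref{eq:mixture}, $|D^j(M_n-\bar M_n)|\le C_j(\log n)^j$ for $h\le1$. Lemma \ref{lem:interp}(iii) and \eqref{eq:approx} thus give
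\begin{equation}\label{eq:deriv}
|D(M_n-\bar M_n)|+|D^2(M_n-\bar M_n)|\preceq n^{-1/125}\rho_n(h),\qquad h\in\mathcal J_n .
\end{equation}
On $\mathcal J_n$ we have $\rho_n(h)\le2n^{1/200}h^4$, so the left side of \eqref{eq:deriv} is $o(h^4)$. By \eqref{eq:barcurv},
\begin{equation}\label{eq:truecurv}
D(h^{-2}DM_n)\ge4B_1h^2,\qquad h\in\mathcal J_n .
\end{equation}
By Lemma \ref{lem:order} and continuity, $M_n$ attains its minimum, and every minimizer satisfies $\rho_n(h)\preceq n^{-4/5}$. All minimizers therefore lie in $\mathcal J_n$, where \eqref{eq:truecurv} allows only one stationary point. Integrating \eqref{eq:truecurv} from $h_{n0}$ gives $|h^{-2}DM_n(h)|\ge2B_1|h^2-h_{n0}^2|$, which implies \eqref{eq:curv}. Finally, \eqref{eq:curv} and \eqref{eq:deriv} at $h=\bar h_n$ give $|h_{n0}/\bar h_n-1|\preceq n^{-1/125}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cv}]
We use the matrix form of the criterion, as in \citet{Li}. Let $W$ be the matrix with zero diagonal whose entry $W_{ij}$ is the weight of $Y_j$ in $\hat m_h^{(-i)}(X_i)$. Its rows sum to one. Its columns are bounded by a one-dimensional version of the counting argument of \citet{Stone}. If the ranks of $X_i$ and $X_j$ differ by $d$, then at least $d$ entries of row $i$ are at least $W_{ij}$, so $W_{ij}\le1/d$. The column sums are thus at most $2(1+\log n)$. By the Schur test, the operator norm satisfies
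\begin{equation}\label{eq:opnorm}
\|W\|^2\le2(1+\log n).
\end{equation}

Put $\beta_i=\sum_jW_{ij}\{m(X_j)-m(X_i)\}$, $a_i=\beta_i^2+\sum_jW_{ij}^2v(X_j)$ and $Z=\sum_ia_i$. In vector notation,
\[
nCV_n(h)-|\varepsilon|^2=|\beta|^2+2\beta^\top(W-I)\varepsilon+\varepsilon^\top(W^\top W-W-W^\top)\varepsilon .
\]
Given the design, this has mean $Z$. By A4 and \eqref{eq:opnorm}, its conditional variance is at most
\[
C(1+\|W\|^2)\Big(|\beta|^2+\sum_{i,j}W_{ij}^2\Big)\le CZ\log n .
\]

To bound $\var(Z)$, delete observation $l$, and denote the new values by $a_i^{(l)}$ and $Z^{(l)}$. For $i\ne l$, row $i$ changes by $2W_{il}$ in $\ell^1$ norm. Now $a_i^{1/2}$ is a seminorm of that row and is at most $C$ times its $\ell^1$ norm. Hence it changes by at most $CW_{il}$. Since also $W_{il}\le Ca_i^{1/2}$,
\[
|a_i^{(l)}-a_i|\le CW_{il}a_i^{1/2},\qquad |Z-Z^{(l)}|\le a_l+C\sum_iW_{il}a_i^{1/2}.
\]
Using $a_l\le C$ and \eqref{eq:opnorm}, we get $\sum_l(Z-Z^{(l)})^2\le CZ\log n$. The Efron--Stein inequality states that $\var(Z)\le\sum_l\E(Z-Z^{(l)})^2$ whenever $Z^{(l)}$ does not depend on $X_l$ \citep[Theorem 3.1]{BLM}. Hence $\var(Z)\le C(\log n)\E Z$.

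Finally, $\E Z=nM_{n-1}(h)$. The same deletion argument, applied to $a(x)$, gives $|M_n(h)-M_{n-1}(h)|\le C\int\E W_n(x)f(x)\,dx=C/n$. Combining these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cv}]
By Lemmas \ref{lem:order} and \ref{lem:cv}, $\E G_n(h)^2\preceq\rho_n(h)/n$ on $[1/n,1]$. By Lemma \ref{lem:interp}(i), $|D^jG_n|\le C_j(\log n)^j(1+\max_iY_i^2)$ for $j\ge1$, and $\E\max_iY_i^4\le Cn$. Apply Lemma \ref{lem:interp}(iii) on $O(\log n)$ intervals $[h_0,2h_0]$ covering $[1/n,1]$. It shows that
\[
\xi=\sup_{1/n\le h\le1}\frac{|G_n(h)|+|DG_n(h)|}{\{\rho_n(h)/n\}^{1/2}}
\]
satisfies $\E\xi^2\preceq1$.

Write $\hat h=\hat h_{CV,n}$ and $h_*=n^{-1/5}$. Since $CV_n(\hat h)\le CV_n(h_*)$, Lemma \ref{lem:order} gives
\[
c\rho_n(\hat h)\le M_n(h_*)+\xi\{\rho_n(\hat h)/n\}^{1/2}+\xi\{\rho_n(h_*)/n\}^{1/2}.
\]
Therefore, with nonrandom constants,
\begin{equation}\label{eq:loc}
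\rho_n(\hat h)\preceq n^{-4/5}+\xi^2/n .
\end{equation}

If $\xi\le n^{1/10}$, then \eqref{eq:loc} gives $\hat h=n^{-1/5+o(1)}$. So $\hat h\in\mathcal J_n$ and $CV_n'(\hat h)=0$. By \eqref{eq:curv},
\[
2B_1\hat h^3|\hat h-h_{n0}|\le|DM_n(\hat h)|=|DG_n(\hat h)|\preceq\xi n^{-9/10}.
\]
If $\xi>n^{1/10}$, then \eqref{eq:loc} gives $\hat h/h_{n0}\preceq(\xi n^{-1/10})^{1/2}$. In both cases $|\hat h/h_{n0}-1|\preceq\xi n^{-1/10}$. Square and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We use Le Cam's two-point method \citep[see][Chapter 2]{Tsybakov}. The error in \eqref{eq:close} is too large to separate two nearby models directly. We therefore build a path of models whose endpoints are well separated, and then cut it into short steps.

Let $\bar h_n$ refer to the given model, and put $\eta=1/(n\bar h_n)$. By \eqref{eq:close}, $\eta\le Cn^{-4/5}$ and $\eta=n^{-4/5+o(1)}$. Fix a $C^\infty$ density $\phi$ supported in $[0,1]$. Let $\lambda=n^{-\kappa}$, where $\kappa>0$ satisfies $(t+3)\kappa<\min(\gamma,1/150)$.

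We construct models $Q_z$, $0\le z\le1$, with $Q_0=(f,m,v)$, that lie in one regular class for all large $n$. Let $F_z(h)=4B_1nh^5-\Lambda(nh)$, with $B_1$ and $\Lambda$ computed under $Q_z$. The path will satisfy
\begin{equation}\label{eq:path}
d_H^2(Q_z,Q_{z'})\le C\eta(z-z')^2,\qquad F_1(\bar h_n)\le-c\lambda^{t+2},
\end{equation}
where $d_H$ is the Hellinger distance for one observation.

\emph{Construction for {\rm(a)}.} Let $x_n$ be the leftmost point at which $f=\eta$. Then $f\le\eta$ on $[x_n-1,x_n]$, and Lemma \ref{lem:interp}(ii) gives $|f'|\preceq\eta$ there. Hence $\eta/2\le f\le\eta$ on $[x_n-\lambda,x_n]$ for large $n$. Let $Q_z=(f,m,v_z)$, where
\[
v_z(x)=v(x)+z\lambda^{t+1}\phi\{(x_n-x)/\lambda\}.
\]
Then $\|v_z-v\|_{C^t}\le C\lambda$. The variance changes only on a set of design probability at most $\eta$, which gives the first part of \eqref{eq:path}. The constant $B_1$ does not change, $F_0(\bar h_n)=0$, and $\Theta\ge c$ on $[1/2,1]$. Thus
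\[
F_1(\bar h_n)=-\int(v_1-v)\Theta(f/\eta)\le-c\lambda^{t+2}.
\]

\emph{Construction for {\rm(b)}.} Let $x_n$ be the smallest nonnegative number such that $f\le1/n$ on $[x_n,\infty)$. By \eqref{eq:tails}, $x_n\preceq1$. Let $Q_z=(f_z,m,v)$, where
\[
f_z(x)=(1-z^2\eta)f(x)+z^2\eta\,\phi(x-x_n).
\]
Each derivative and each moment is bounded uniformly in $n$ and $z$, and $\|f_z-f\|_{C^t}\le C\eta$. The law $Q_z$ is a mixture of two laws that do not depend on $z$. So $d_H(Q_z,Q_{z'})$ is at most the Hellinger distance between Bernoulli laws with parameters $z^2\eta$ and $(z')^2\eta$. This gives the first part of \eqref{eq:path}.

Outside $[x_n,x_n+1]$, passing from $z=0$ to $z=1$ multiplies the density by $1-\eta$. This changes the contributions to $B_1$ and to $\Lambda(1/\eta)$ by amounts $\preceq\eta$. Inside that interval both densities are at most $C\eta$, so their contributions to $B_1$ are $O(\eta^{1/125})$ by \eqref{eq:fisher}. There we also have $f/\eta\to0$ uniformly. Since $n\bar h_n^5\preceq1$ and $\Theta$ is Lipschitz,
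\begin{equation}\label{eq:caseb}
F_1(\bar h_n)=-\int v(x)\Theta\{\phi(x-x_n)\}\,dx+o(1)\le-c .
\end{equation}

\emph{Separation of the endpoints.} By \eqref{eq:close} and \eqref{eq:Lambda}, $|DF_1|\preceq1$ between $\bar h_n$ and the root of $F_1$. By \eqref{eq:path}, the logarithms of these two points differ by at least $\lambda^{t+2}n^{-o(1)}$. This is much larger than $n^{-1/150}$. Hence \eqref{eq:close} gives
\[
|\log h_{n0}(Q_1)-\log h_{n0}(Q_0)|\ge\lambda^{t+2}n^{-o(1)}.
\]

\emph{Choice of the two models.} Divide $[0,1]$ into $q_n=\lceil n^{1/10}/\lambda\rceil$ equal steps. On at least one step, $\log h_{n0}(Q_z)$ changes by at least
\[
\lambda^{t+2}n^{-o(1)}/q_n\ge3n^{-1/10-\gamma}.
\]
Let $P_{n,0}$ and $P_{n,1}$ be the endpoints of that step. For large $n$, the two events $\{|\hat h_n/h_{n0}(P_{n,i})-1|\le n^{-1/10-\gamma}\}$, $i=0,1$, are disjoint. On the other hand,
\[
n\,d_H^2(P_{n,0},P_{n,1})\le Cn\eta/q_n^2\le C\lambda^2\to0,
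\]
so the total variation distance between the laws of the two samples tends to zero. The two failure probabilities therefore sum to at least $1-o(1)$. This proves \eqref{eq:lower}.

Suppose finally that $f$ has bounded support in case (b). Then all the $f_z$ are supported in one bounded interval, and the upper bound in \eqref{eq:Lambda} is a constant. Both roots are thus of exact order $n^{-1/5}$, and $|DF_1|\le C$ between them. By \eqref{eq:caseb}, the endpoint values of $\log h_{n0}$ differ by at least some $c_1>0$. Given a positive sequence $u_n\to0$, repeat the last step with $q_n=\lfloor c_1n^{1/10}/(3u_n)\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The upper bound is Theorem \ref{th:cv}. The models of Theorem \ref{th:lower}(a) belong to $\mathcal P$ for large $n$ and do not depend on the selector. So, for each $\gamma>0$, the minimax risk is at least $\{1/2-o(1)\}n^{-1/5-2\gamma}$.
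\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
The space $\mathcal V$ is open in a Fr\'echet space, so it is a Baire space. Fix $\gamma>0$. Let $O_{n,\gamma}$ be the interior of the set of $v$ for which $h_{n0}$ is unique and
\[
P\big(|\hat h_n/h_{n0}-1|>n^{-1/10-\gamma}\big)>1/3 .
\]
Take a small open $C^t$ ball in $\mathcal V$, with $t\ge1$. It defines a regular class. For each fixed large $n$, $h_{n0}$ is continuous in $v$ on the ball, being the unique minimizer over $\mathcal J_n$ of a jointly continuous function. The law of the sample is continuous in total variation. By Fatou's lemma, the displayed probability is lower semicontinuous on the ball.

Theorem \ref{th:lower}(a), applied at the center, now shows that the ball meets $O_{n,\gamma}$ for all large $n$. Hence $\bigcup_{n\ge n_0}O_{n,\gamma}$ is open and dense for every $n_0$. Intersect these sets over $n_0$ and $\gamma=1,1/2,1/3,\dots$. The last assertion follows from $h_{n0}\ge cn^{-1/5}$.
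\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bag}]
Each subsample is an independent and identically distributed sample of size $r$. By Theorem \ref{th:cv}, the triangle inequality and \eqref{eq:close},
\begin{equation}\label{eq:bagred}
\log\frac{\hat h(r,N)}{h_{n0}}=w(\log r)-w(\log n)+O_p(r^{-1/150}),
\end{equation}
uniformly in $N$. Here $w(\log n)=\log(n^{1/5}\bar h_n)$, and \eqref{eq:root} defines $\bar h_n$ for real $n$ as well.

Put $\theta(u)=\Theta(e^u)$. By Lemma \ref{lem:psi}, $|\theta'(u)|\le Ce^{-|u|}$ and $\int\theta'=R(K)$. Since $v$ is constant, the definition of $L$ gives
\[
\Lambda(e^s)=v\int\theta'(s-u)L(u)\,du,\qquad \frac{d}{ds}\Lambda(e^s)=v\int\theta'(s-u)\,dL(u).
\]
By A5, the range $|u-s|>s/2$ contributes an exponentially small amount to both integrals. On the remaining range, $L(u)/L(s)$ and $L'(u)/L'(s)$ are bounded, and they tend to one when $u-s$ is fixed. Dominated convergence gives
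\[
\frac d{ds}\log\Lambda(e^s)\sim g(s),\qquad\text{where } g=L'/L .
\]
Assumption A5 also implies that $s^{-C}\le g(s)\le C/s$ for large $s$, and that $g(s')\sim g(s)$ whenever $s'\sim s\to\infty$.

Equation \eqref{eq:root} can be written as
\[
\log(4B_1)+5w(y)=\log\Lambda\big(e^{4y/5+w(y)}\big),
\]
and $w(y)=o(y)$ by \eqref{eq:Lambda}. Implicit differentiation gives $w'(y)\sim\frac4{25}g(4y/5)$. Integrating from $\log r$ to $\log n$, we obtain
\[
w(\log n)-w(\log r)=\{1/5+o(1)\}\Delta_{r,n}.
\]
Since $n\ge2r$, we have $\Delta_{r,n}\ge(\log r)^{-C}\ge(\log n)^{-C}$. The remainder in \eqref{eq:bagred} is therefore $o_p(\Delta_{r,n})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bag}]
For the standard normal density, $L(s)=2\{2s-\log(2\pi)\}^{1/2}$, so $g(s)\sim1/(2s)$. For the density \eqref{eq:bump}, $L(s)=2\{1-1/(s+s_0)\}^{1/2}$ with a constant $s_0$, so $g(s)\sim1/(2s^2)$. Both satisfy A5. Integrate $g$ from $\frac45\log r$ to $\frac45\log n$ and apply Theorem \ref{th:bag}.
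\end{proof}

\end{document}
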